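\documentclass[10pt, twocolumn, final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\begin{document}
\title{An Elementary Proof of the Gaussian Capacity Equivalence with
Noisy Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with input power $P$, white Gaussian noise of power $N_0$
and white Gaussian interference of power $Q$ is studied. The
transmitter and the receiver observe the interference non-causally,
through independent white Gaussian noises of powers $N_1$ and $N_2$.
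Peng and Rajan found the capacity to be
$\frac12\log(1+\frac{P}{\mu Q+N_0})$, where
$\mu=(1+Q/N_1+Q/N_2)^{-1}$. A short proof is given that assumes no
coding theorem, not even Costa's. The codebook is one sequence of
uniform random points on a torus, and each terminal searches it for the
first suitable point in a ball. The error analysis needs only the mean
of a geometric random variable, a union bound and Chebyshev's
inequality. The capacity appears as the exponent of the ratio of the
volumes of the two balls.
\end{abstract}

\section{INTRODUCTION}
Suppose that $n$ uses of a channel with input $\bX$ produce
\begin{equation}
\bY=\bX+\bS+\bZ_0, \label{eq:channel}
\end{equation}
where the interference $\bS$ and the noise $\bZ_0$ are independent and
white Gaussian. Each terminal sees $\bS$ in advance through its own
independent white Gaussian noise. Peng and Rajan~\cite{PR} determined
the capacity and deduced that an observation is worth the same at
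either terminal. We prove their theorem from first principles.

The theorem contains Costa's dirty paper theorem~\cite{Costa}, which is
the case of a perfect observation at the transmitter. It also reduces
to that case when $\bS$ is split into its linear estimate and an
independent error. This splitting is standard; Bandemer, Tian and
Shamai~\cite{BTS}, for example, use it for a noisy observation at the
transmitter. We use it as well, but it leaves the whole coding problem
to be solved. That problem is the part we simplify.

The proofs in \cite{Costa,PR} follow Gel'fand and Pinsker~\cite{GP}.
They rest on covering and packing by jointly typical Gaussian
sequences, and then optimize a difference of mutual informations.
Geometric proofs, such as those of Cohen and Lapidoth~\cite{CL} and
Scarlett~\cite{Scarlett}, draw codewords on spheres and must control
the power of the interference. Erez, Shamai and Zamir~\cite{ESZ} remove
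the interference by working modulo a lattice. The lattice cell also
shapes the input, so they need the existence of asymptotically optimal
lattice quantizers; see~\cite{OE} for a simplified existence proof.

The shortest earlier route known to us goes through one-shot versions
of the Gel'fand--Pinsker theorem~\cite{YAG,LA}. The version of Li and
Anantharam~\cite{LA} takes a few lines once their Poisson matching
lemma is available. A complete proof along that route has to set up the
Poisson process, prove the matching lemma, evaluate the information
densities of Costa's auxiliary variable and enforce the power
constraint.

Our observation is that these steps are no longer needed if the
codewords are uniform on a large cubic torus and the encoder searches a
ball. The ball enforces the power constraint, so the lattice need have
no good properties. Balls of equal radius have equal probability, so
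the known interference drops out. In place of a covering or matching
lemma, we need only that a trial with success probability $p$ must be
repeated $1/p$ times on average.

The ingredients have precedents. The scaling factor $\alpha$ is
Costa's. Modular reduction and the effective noise in
(\ref{eq:V}) come from~\cite{ESZ}; see also Forney~\cite{Forney}.
Uniform random constellations, repeated periodically, go back to
Poltyrev~\cite{Poltyrev}. Taking the first point of a shared random
sequence that lies in a set is the correlated sampling of
\cite{Broder,KT}. It is also what the selection rule of~\cite{LA}
becomes for uniform distributions, and we owe to~\cite{LA} the idea of
using such a rule at both terminals instead of bins of fixed size. The
contribution here is the combination, which we have not seen elsewhere,
and the proof that results.

Section~\ref{sec:main} contains the theorem and its entire proof.
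Section~\ref{sec:general} draws consequences for one observation,
several observations and finite blocklength.
Section~\ref{sec:conclusion} concludes.

\section{SYSTEM MODEL, CAPACITY AND ACHIEVABILITY}\label{sec:main}

\subsection{Channel Model}\label{sec:model}
The message $W$ is uniform on $\{1,\ldots,K\}$. The message, the
interference $\bS\sim\mathcal N(0,Q\bI_n)$ and the noises
$\bZ_i\sim\mathcal N(0,N_i\bI_n)$, $i=0,1,2$, are mutually independent.
The encoder maps $W$ and $\bM_1=\bS+\bZ_1$ to an input $\bX$ with
$\|\bX\|^2\le nP$. The decoder maps $\bY$ and $\bM_2=\bS+\bZ_2$ to an
estimate $\hat W$. A rate $R$ is achievable if there are codes with
$K=\lceil 2^{nR}\rceil$ and $P_e=\Pr\{\hat W\ne W\}\to0$ as
$n\to\infty$. The capacity is the supremum of the achievable rates, and
$\log$ has base~2.

\subsection{Channel Capacity}\label{sec:capacity}
\begin{thm}[Peng and Rajan]\label{thm:main}
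For positive $P,Q,N_0,N_1,N_2$, the channel of Section~\ref{sec:model}
has capacity
\[
C=\frac12\log\Big(1+\frac{P}{\mu Q+N_0}\Big),\quad
\mu=\frac{1}{1+\frac{Q}{N_1}+\frac{Q}{N_2}}.
\]
\end{thm}

\emph{Remark:} Our codes meet the power constraint for every message
and observation, while the converse uses only $\E\|\bX\|^2\le nP$. Both
forms of the constraint are therefore covered. Zero variances and
missing observations are treated in Section~\ref{sec:single}.

\emph{Proof:} Put $N=\mu Q+N_0$ and $a_i=\mu Q/N_i$ for $i=1,2$. Since
$\mu+a_1+a_2=1$,
\[
\tilde\bS:=\bS-a_1\bM_1-a_2\bM_2=\mu\bS-a_1\bZ_1-a_2\bZ_2 .
\]
In each coordinate $\mathrm{Cov}(\tilde S,M_i)=\mu Q-a_iN_i=0$, and so
$\mathrm{Var}(\tilde S)=\mathrm{Cov}(\tilde S,S)=\mu Q$. Uncorrelated
jointly Gaussian vectors are independent. Thus, with
$\bZ=\tilde\bS+\bZ_0$,
\begin{equation}
\bY=\bX+a_1\bM_1+a_2\bM_2+\bZ, \label{eq:split}
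\end{equation}
where $\bZ\sim\mathcal N(0,N\bI_n)$ is independent of
$(W,\bM_1,\bM_2)$.

The converse is the usual one. Write $\bM=(\bM_1,\bM_2)$, which is
independent of $W$. Fano's inequality~\cite{CT} and (\ref{eq:split})
give
\begin{align*}
(1-P_e)\log K-1&\le I(W;\bY\mid\bM)\\
&=h(\bX+\bZ\mid\bM)-h(\bZ)\\
&\le h(\bX+\bZ)-h(\bZ)\le nC .
\end{align*}
The last step uses $\E\|\bX+\bZ\|^2\le n(P+N)$ and the maximum entropy
bound~\cite{CT}: a random vector in $\mathbb R^n$ with mean squared
norm at most $nt$ has differential entropy at most
$\frac n2\log(2\pi et)$, with equality for $\mathcal N(0,t\bI_n)$.
Hence no rate above $C$ is achievable.

\subsection{Achievability of Capacity}\label{sec:achieve}
Set
\[
\alpha=\frac{P}{P+N},\quad
D=\alpha^2N+(1-\alpha)^2P=\frac{PN}{P+N}.
\]
Then $C=\frac12\log(P/D)$. Given $0<R<C$, we can therefore fix $d$ with
$D<d<2^{-2R}P$.

The transmitter can compute $\bA=\alpha a_1\bM_1$, and the receiver can
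compute $\bB=\alpha(\bY-a_2\bM_2)$. By (\ref{eq:split}), $\bB$
estimates $\bA+\bX$ with error
\begin{equation}
\bV:=\bB-(\bA+\bX)=\alpha\bZ-(1-\alpha)\bX. \label{eq:V}
\end{equation}

Let $\T$ be the torus obtained by reducing every coordinate of
$\mathbb R^n$ modulo $3\sqrt{nP}$. The distance between two points of
$\T$ is the length of the shortest vector representing their
difference. Balls of radii $\sqrt{nP}$ and $\sqrt{nd}$ are too small to
overlap themselves in $\T$. Whatever their centers, they occupy
fractions $p$ and $q$ of its volume, respectively, with
\[
q/p=(d/P)^{n/2}.
\]

\emph{Random codebook generation:} Draw $\bU_1,\bU_2,\ldots$
independently and uniformly from $\T$, independently of the message and
the channel. Point $\bU_j$ belongs to message $w$ if
$j\equiv w\pmod K$.

\emph{Encoding:} Among the points belonging to $W$, find the first one,
$\bU_J$, within distance $\sqrt{nP}$ of $\bA$. Send the shortest $\bX$
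such that $\bA+\bX=\bU_J$ in $\T$. If there is no such point, send
$\mathbf 0$. In either case $\|\bX\|^2\le nP$.

\emph{Decoding:} Among all the points, find the first one within
distance $\sqrt{nd}$ of $\bB$, and output the message to which it
belongs. If there is no such point, output~1.

\emph{Proof of achievability:} Given $W$ and $\bA$, the encoder's
trials succeed independently with probability $p$. Their number is
therefore finite almost surely and has mean $1/p$. The $t$-th point
tried has index at most $tK$, so $\E J\le K/p$.

If $\|\bV\|^2\le nd$, then $\bU_J$ lies in the decoder's ball, by
(\ref{eq:V}). An error then requires that some $\bU_j$ with $j<J$,
belonging to another message, also lie in that ball. Condition on
$W,\bS,\bZ_0,\bZ_1,\bZ_2$ and all the points belonging to $W$. This
fixes $J$ and $\bB$ and leaves the other points uniform, so such a
$\bU_j$ exists with conditional probability at most $Jq$. Since
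$q\,\E J\le Kq/p$, the error probability averaged over codebooks
satisfies
\begin{equation}
\bar P_e\le\Pr\{\|\bV\|^2>nd\}+K(d/P)^{n/2}. \label{eq:bound}
\end{equation}

The second term tends to zero because $d<2^{-2R}P$. For the first,
\[
\frac{\|\bV\|^2}{n}\le\alpha^2\frac{\|\bZ\|^2}{n}+(1-\alpha)^2P
-2\alpha(1-\alpha)\frac{\langle\bX,\bZ\rangle}{n}.
\]
The input is a function of $W$, $\bM_1$ and the codebook, so it is
independent of $\bZ$, and
$\E\langle\bX,\bZ\rangle^2=N\,\E\|\bX\|^2\le nNP$. By Chebyshev's
inequality, $\langle\bX,\bZ\rangle/n\to0$ and $\|\bZ\|^2/n\to N$ in
probability. The right side above thus tends in probability to $D<d$,
and $\bar P_e\to0$. For each $n$, some fixed codebook has
$P_e\le\bar P_e$. This proves Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\emph{Remark:} If a finite codebook is wanted, keep only the points
with $j\le nK/p$. By Markov's inequality, this adds at most
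$\Pr\{J>nK/p\}\le1/n$ to (\ref{eq:bound}).

\section{SPECIALIZATION AND GENERALIZATION}\label{sec:general}
Both halves of the proof use the channel only through
(\ref{eq:split}) and the stated properties of $\bZ$. Each case below
follows by checking that decomposition.

\subsection{Single Observation and Boundary Cases}\label{sec:single}
If only $\bM_i$ is available, delete all terms involving the other
observation. Then $\mu=N_i/(Q+N_i)$, and the capacity is
\[
\frac12\log\Big(1+\frac{P}{QN_i/(Q+N_i)+N_0}\Big)
\]
whichever terminal holds it.

If an observation is perfect, that is, $N_i=0$, take its coefficient in
(\ref{eq:split}) to be 1, the other coefficient to be 0, and
$\bZ=\bZ_0$. This gives the formula with $\mu=0$, and in particular
proves Costa's theorem. If $Q=0$, take both coefficients to be 0.
Finally, $N_0=0$ requires no change as long as $N>0$. If $N=0$, then
$D=0$ and Section~\ref{sec:achieve} achieves every rate.

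\subsection{Multiple Independent Observations}
Let $\bM_i=\bS+\bZ_i$, $1\le i\le m$, be observations with independent
noises $\bZ_i\sim\mathcal N(0,N_i\bI_n)$, $N_i>0$. The transmitter holds
those with $i\in\mathcal I$, and the receiver holds the rest. Put
\[
\mu=\Big(1+\sum_{i=1}^m\frac{Q}{N_i}\Big)^{-1},\qquad
a_i=\frac{\mu Q}{N_i}.
\]
The covariance computation of Section~\ref{sec:capacity} gives
$\bY=\bX+\sum_ia_i\bM_i+\bZ$, where $\bZ$ is white Gaussian of power
$N=\mu Q+N_0$ and is independent of the message and the observations.
The proof now applies with
\[
\bA=\alpha\sum_{i\in\mathcal I}a_i\bM_i,\qquad
\bB=\alpha\Big(\bY-\sum_{i\notin\mathcal I}a_i\bM_i\Big).
\]
The capacity is $\frac12\log(1+P/N)$ for every $\mathcal I$, as found
in~\cite{PR}.

\emph{Remark:} The scheme shows why $\mathcal I$ is irrelevant. The
translated points $\bU_j-\bA$ are again independent and uniform, and
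they are independent of $(W,\bZ)$. In terms of these points, the
encoder searches around $\mathbf 0$ and the decoder searches around
$\alpha(\bX+\bZ)$. Neither rule involves $\mathcal I$. Hence, for fixed
$n$, $K$ and $d$, the codebook-averaged error probability $\bar P_e$ is
exactly the same for every division of the observations.

\subsection{Finite Blocklength}
The bound (\ref{eq:bound}) also gives a second-order rate. Let $N>0$,
fix $0<\epsilon<1$, and let $\Phi$ be the standard normal distribution
function.

For fixed $\mathbf x$, the probability that
$\|\alpha\bZ-(1-\alpha)\mathbf x\|^2>nd$ is a nondecreasing function of
$\|\mathbf x\|$ alone. To see this, rotate $\mathbf x$ onto the first
axis and note that $\Pr\{|G-c|>s\}$ is nondecreasing in $|c|$ for a
centered Gaussian $G$. The first term of (\ref{eq:bound}) is therefore
at most its value at $\mathbf x=\sqrt P(1,\ldots,1)$. There the squared
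norm is a sum of $n$ i.i.d.\ terms with mean $D$ and variance
\[
2\alpha^4N^2+4\alpha^2(1-\alpha)^2NP=4\nu D^2,
\]
where $\nu=\frac{P(P+2N)}{2(P+N)^2}$. By the Berry--Esseen theorem, the
distribution function of the standardized sum is uniformly within
$O(n^{-1/2})$ of $\Phi$. For large $n$, the first term of
(\ref{eq:bound}) is thus at most $\epsilon-n^{-1/2}$ for some
\[
d=D\Big(1+2\sqrt{\nu/n}\,\Phi^{-1}(1-\epsilon)+O(1/n)\Big)<P .
\]
Taking $K=\lfloor n^{-1/2}(P/d)^{n/2}\rfloor$ gives a code with
$P_e\le\epsilon$ and
\[
\ln K=\frac n2\ln\Big(1+\frac PN\Big)
-\sqrt{n\nu}\,\Phi^{-1}(1-\epsilon)-O(\ln n).
\]
For a perfect observation at the transmitter, this is the expansion
that Scarlett~\cite[Theorem~2]{Scarlett} proved to be optimal.

\section{CONCLUSION}\label{sec:conclusion}
We have given a self-contained proof of the Peng--Rajan capacity formula
for Gaussian interference observed non-causally in independent Gaussian
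noise. The transmitter can move a point by $\sqrt{nP}$, and the
receiver can locate the result to within about $\sqrt{nD}$. A uniform
random sequence on a torus turns these two facts into about
$(P/D)^{n/2}$ distinguishable messages. Moving an observation from one
terminal to the other only translates the codebook, which leaves its
distribution unchanged.

\end{document}
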